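# The price of independence in sparse Johnson–Lindenstrauss transforms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Johnson–Lindenstrauss transform (JLT) with distortion $\epsilon$, failure probability $\delta$ and large input dimension needs about $m=\epsilon^{-2}\ln(1/\delta)$ rows. Achlioptas's transform has independent entries and about $m/3$ nonzero elements per column. We prove that, as $\epsilon,\delta\to0$, no $n\times N$ JLT with independent rows is asymptotically sparser, provided $n\ge m$ and $\ln N\gg m\ln(en/m)$. The entries need not be centered or identically distributed, and need not have moments. More generally, suppose that every column splits into independent pieces along a common partition of the rows into groups of size at most $b=o(1/\epsilon)$. If $\ln N\gg (m/b)\ln(en/m)$, then $(1-o(1))m/(b+2)$ nonzero elements per column are necessary on average. This bound is attained with $(1+o(1))m$ rows, and only by transforms that are nearly ternary. For smaller $N$, independent entries can be much sparser. When $\epsilon,\delta$ are below an absolute constant, $n\ge2m$ and $N\ge256n$, we determine their optimal sparsity within a factor $O(\sqrt{\ln(1/\epsilon)})$, and within a constant factor if also $n\ge m/\epsilon$.

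## 1 Introduction

Random dimensionality reduction rests on the following form of a result of Johnson and Lindenstrauss [10].

**Lemma 1.1** (Johnson–Lindenstrauss). *Given $N\ge1$ and $\epsilon,\delta\in(0,1/2]$, there is a random matrix $\mathfrak H\in\mathbb R^{n\times N}$ with $n=O(\epsilon^{-2}\ln(1/\delta))$ such that*
$$\mathbb P\big((1-\epsilon)\|x\|_2\le\|\mathfrak Hx\|_2\le(1+\epsilon)\|x\|_2\big)\ge1-\delta\quad\text{for every }x\in\mathbb R^N.\tag{1}$$

Throughout, we write
$$L=\ln(1/\delta),\qquad m=\epsilon^{-2}L .$$
The cost of applying $\mathfrak H$ is governed by the number $s$ of nonzero elements per column. The hashing matrices of Kane and Nelson [12] have $s=O(L/\epsilon)$, but the entries of a column are dependent.

Dzahini and Wild [5] replace them by *$s$-hashing-like* matrices, whose i.i.d. entries equal $\pm s^{-1/2}$ with probability $s/(2n)$ each and vanish otherwise. Independence gives them access to the Bai–Yin and Tracy–Widom laws. They prove (1) when $s^2\ln^2(1+n/s)\ge C\epsilon^{-2}n\ln(2/\delta)$, a condition that forces $s=\Omega(m)$, and they describe the loss relative to [12] as the price of independence.

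**Main goal.** We determine how much of this loss is due to independence itself. We allow the designer any number of rows and a different law for every entry. We also ask how much dependence must be admitted to reach a given sparsity.

**Brief overview of general lower bounds.** For large $N$, every matrix satisfying (1) has $\Omega(m)$ rows [9, 11]. The optimal number is $(1+o(1))m$ as $\epsilon,\delta\to0$ [3]. (The constant 4 in [3] comes from working with squared norms.) For embeddings of $M$ points into $O(\epsilon^{-2}\ln M)$ dimensions, Nelson and Nguyen [16] proved the sparsity bound $\Omega(\epsilon^{-1}\ln M/\ln(1/\epsilon))$ in high input dimension; see [8] for lower input dimensions. These bounds apply to hashing matrices too, so they cannot detect the effect of independence.

**Related works.** Achlioptas [1] showed that i.i.d. ternary entries of density $1/3$ satisfy (1) with $(1+o(1))m$ rows. The variance of such projections at other densities is computed in [14]. Matoušek [15] observed that i.i.d. ternary entries need roughly $\epsilon^{-2}$ nonzero elements per column. Garivier and Pilliat [6] and Plan and Vershynin [18] give recent analyses of matrices with i.i.d. Bernoulli masks.

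Without identical distribution these limitations can fail. The code-based construction of [12] places independent signs on a fixed pattern, and has $s=O(\epsilon^{-1}\sqrt{L\ln(N/\delta)})$.

The closest lower bound is that of Dasgupta, Kumar and Sarlós [4]. They obtain $s=\Omega(\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log_nN}\})$ for a class of masked matrices whose nonzero entries satisfy regularity conditions. That bound does not grow with $L$.

**Our contributions.** We consider *$b$-local* matrices, in which every column splits into independent pieces of at most $b$ entries along one partition of the rows. Different columns may depend on each other arbitrarily. Matrices with independent rows are 1-local.

1. For $n\ge m$, small $\delta$ and $b\epsilon$, and $\ln N\gg(m/b)\ln(en/m)$, Theorem 2.1 gives $s\ge(1-o(1))m/(b+2)$. It also shows that near equality forces almost all nonzero entries to have nearly the same magnitude.
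2. Theorem 3.1 attains this bound for every $N$, with $(1+o(1))m$ rows. Thus, for such large $N$, Achlioptas's factor 3 is optimal among all transforms with independent rows. The theorem also shows that the condition on $\ln N$ has the right order when $n/m$ is bounded away from 1.
3. Theorem 2.2 gives lower bounds for smaller $N$. For independent rows, small $\epsilon,\delta$, $n\ge 2m$ and $N\ge256n$, Corollary 3.1 shows that the optimal sparsity is
$$\frac L\epsilon+\min\Big\{m,\sqrt{\frac{m\ln N}{\ln(en/m)}}\Big\}$$
within a factor $O(\sqrt{\ln(1/\epsilon)})$. The factor is constant if $n\ge m/\epsilon$, $N\le1/\delta$ or $N\ge e^m$.

To see where $b+2$ comes from, let $Q_i$ be the squared norm of the $i$th piece of a column. By the Cauchy–Schwarz inequality,
$$1\approx\Big(\sum_i\mathbb EQ_i\Big)^2\le s\Big(\sum_i\mathbb V(Q_i)+\sum_i(\mathbb EQ_i)^2\Big).$$
After a truncation, testing (1) on a basis vector bounds the first sum by about $2/m$. Testing it on a Gaussian combination of many similar columns bounds the second by about $b/m$. The main work is to extract these moment bounds, with sharp constants, from a single tail probability.

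Random test vectors were used for dimension bounds in [3, 11], and columns with overlapping supports were used for sparsity bounds in [4, 16]. Our constructions combine those of [1] and [12].

**Organization.** Section 2 proves the lower bounds. Section 3 gives the constructions and compares them with the lower bounds. Section 4 lists what remains open.

## 2 Lower bounds for locally dependent transforms

The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ denote constants depending only on $\gamma$. Their values may change between occurrences. Constants in $O(\cdot)$ are absolute. We write $\mathbb V$ for variance, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Inequalities between vectors are coordinatewise.

### 2.1 The $b$-local ensembles

**Definition 2.1** (JLT and sparsity). A random matrix $\mathfrak H\in\mathbb R^{n\times N}$ is an *$(\epsilon,\delta)$-JLT* if it satisfies (1). Its *sparsity* $s(\mathfrak H)$ is its expected number of nonzero entries divided by $N$.

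**Definition 2.2** ($b$-local matrix). Let $1\le b\le n$ be an integer. The matrix $\mathfrak H$ is *$b$-local* if its rows have a deterministic partition into groups $G_1,\dots,G_B$ of size at most $b$ with the following property: for each $j$, the vectors $(\mathfrak H_{rj})_{r\in G_i}$, $i=1,\dots,B$, are independent.

Merging two groups preserves this independence. We may therefore assume that at most one group has size at most $b/2$, so that $B\le3n/b$. Put
$$Q_{ij}=\sum_{r\in G_i}\mathfrak H_{rj}^2,\qquad s_j=\sum_{i=1}^B\mathbb P(Q_{ij}>0),\qquad d=\frac mb .$$
Then $\sum_js_j\le Ns(\mathfrak H)$. Let $\mu_{ij}$ be the least median of $Q_{ij}$, and let $\mu_j=(\mu_{ij})_{i\le B}$.

We prove the following two results. Both assume $n\ge m$; a transform with fewer rows can first be padded with zero rows.

**Theorem 2.1** (Sharp bound). *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $\mathfrak H\in\mathbb R^{n\times N}$ be a $b$-local $(\epsilon,\delta)$-JLT, where $b\epsilon\le c_\eta$, $\delta\le c_\eta$, $n\ge m$ and*
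$$\ln N\ge C_\eta\,\frac mb\,\ln\frac{en}m .\tag{2}$$
*Put $s_*=m/(b+2)$. Then:*

*(i) $s(\mathfrak H)\ge(1-\eta)s_*$.*

*(ii) If $s(\mathfrak H)\le(1+c_\eta)s_*$, then the expected number of nonzero entries with $|s_*\mathfrak H_{rj}^2-1|>\eta$ is at most $\eta s_*N$.*

*If the columns are identically distributed, (2) may be replaced by $N\ge C_\eta m$.*

**Theorem 2.2** (Smaller input dimensions). *There is an absolute constant $c>0$ with the following property. Let $\mathfrak H\in\mathbb R^{n\times N}$ be an $(\epsilon,\delta)$-JLT with $\epsilon,\delta\le c$ and $n\ge m$, and put*
$$\Phi_b=\min\left\{\frac mb,\ \sqrt{\frac{m\ln N}{b\,\ln\big(e+\frac{n^2}{bm\ln N}\big)}}\right\}.$$

*(i) If $\mathfrak H$ is $b$-local and $N\ge n^8$, then $s(\mathfrak H)\ge c\,\Phi_b$.*

*(ii) If $\mathfrak H$ has independent rows and $N\ge256n$, then $s(\mathfrak H)\ge c\,(L/\epsilon+\Phi_1)$.*

**Remark 2.1.** By Theorem 2.2(i), sparsity $O(L/\epsilon)$ with a fixed $n$ and arbitrarily large $N$ requires $b=\Omega(1/\epsilon)$. This is the group size of the block construction in [12].

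### 2.2 Converse concentration inequalities and proofs of the lower bounds

We use two classical facts.

- **Harris's inequality** [2, Theorem 2.15]. Consider two events determined by independent real variables. If both are nondecreasing in every variable, or both are nonincreasing, then they are nonnegatively correlated.
- **Kolmogorov's converse inequality** [13, Lemma 8.1]. For each $\gamma>0$ there are $K(\gamma),\kappa(\gamma)>0$ with the following property. Let $X_i$ be finitely many independent centered variables with $|X_i|\le a$ and total variance $V>0$. If $t\ge K(\gamma)\sqrt V$ and $ta\le\kappa(\gamma)V$, then $\mathbb P(\sum_iX_i>t)\ge\exp(-(1+\gamma)t^2/(2V))$.

Call $f:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and 1-Lipschitz. The first lemma shows that admissible truncations preserve concentration, without any integrability assumption.

**Lemma 2.1.** *Let $Q_1,\dots,Q_B$ be independent, and suppose that their sum lies in a fixed interval of length $\ell>0$ with probability at least $1-\delta$. Let $F=\sum_if_i(Q_i)$, with each $f_i$ admissible. If $\mathbb P(F\le\alpha)>2\delta$ and $\mathbb P(F\ge\beta)>2\delta$, then $\beta-\alpha\le\ell$.*

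*Proof.* Both $F$ and $R=\sum_iQ_i-F$ are nondecreasing in every $Q_i$. Let $\rho$ be a median of $R$. By Harris's inequality, each of the events $\{F\ge\beta,R\ge\rho\}$ and $\{F\le\alpha,R\le\rho\}$ has probability greater than $\delta$. Hence the interval contains a point that is at least $\beta+\rho$ and a point that is at most $\alpha+\rho$. ∎

**Lemma 2.2** (Truncated variance). *For each $\gamma\in(0,1]$ there is $a_\gamma\in(0,1]$ with the following property. In the setting of Lemma 2.1, suppose that $\delta\le a_\gamma$ and that the range of each $f_i$ has length at most $a_\gamma\ell/L$. Then*
$$\sum_i\mathbb V(f_i(Q_i))\le(1+\gamma)\frac{\ell^2}{8L}.$$

*Proof.* Suppose that the left side $V$ is larger, and put $t=\sqrt{2LV/(1+\gamma)}$. Then $t>\ell/2$ and $t\ge\sqrt{LV}$. The centered summands are bounded by $a=a_\gamma\ell/L$, and $ta/V\le2La/t\le4a_\gamma$. For small $a_\gamma$, Kolmogorov's inequality with parameter $\gamma/2$ gives, for both signs,
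$$\mathbb P\big(\pm(F-\mathbb EF)>t\big)\ge\delta^{(1+\gamma/2)/(1+\gamma)}>2\delta .$$
Lemma 2.1 now gives $2t\le\ell$, a contradiction. ∎

For the rest of this section, $\gamma\in(0,1/10]$ and
$$\tau=a_\gamma\epsilon/L,\qquad Y_{ij}=\min\{Q_{ij},\ \mu_{ij}+\tau\}.$$

**Lemma 2.3** (One column). *Let $\mathfrak H$ be a $b$-local $(\epsilon,\delta)$-JLT with $\delta\le c_\gamma$. For every $j$:*

*(i) $\sum_{i:\,\mu_{ij}\le\tau}\mathbb V(Y_{ij})\le2(1+\gamma)/m$.*

*(ii) $1-C_\gamma(\epsilon+\delta)\le\sum_i\mathbb EY_{ij}\le12$, and $\mathbb E(\sum_iY_{ij})^2\le180$.*

*(iii) $\mu_j$ has at most $2s_j$ nonzero coordinates, and $\|\mu_j\|_1\ge1-C_\gamma(\epsilon+\delta)-\sqrt{8s_j/m}$.*

*Proof.* We drop $j$ from the double indices and assume $L\ge4$. By (1) for the $j$th basis vector, $\sum_iQ_i\in[(1-\epsilon)^2,(1+\epsilon)^2]$ with probability at least $1-\delta$. This interval has length $\ell=4\epsilon$, and $\ell^2/(8L)=2/m$.

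Part (i) is Lemma 2.2 with $f_i(q)=\min\{q_+,\mu_i+\tau\}$ when $\mu_i\le\tau$, and $f_i=0$ otherwise.

Next let $Z_i=\min\{(Q_i-\mu_i)_+,\tau\}$. Since $\mathbb P(Z_i>0)\le1/2$, we have $(\mathbb EZ_i)^2\le\frac12\mathbb EZ_i^2$. Lemma 2.2 therefore gives
$$\sum_i\mathbb EZ_i^2\le2\sum_i\mathbb V(Z_i)\le8/m.\tag{3}$$
The numbers $p_i=\mathbb P(Q_i>\mu_i+\tau)$ are at most $1/2$, and by (3) their sum is at most $8/(m\tau^2)=8L/a_\gamma^2$. Split the indices greedily into classes, each with $\sum p_i\le L/4$. All classes but the last have $\sum p_i\ge L/8$, so the number of classes is $K\le64a_\gamma^{-2}+1$.

For one class, let $T=\sum(Q_i-\mu_i-\tau)_+$, summed over that class. Then
$$\mathbb P(T=0)=\prod(1-p_i)\ge e^{-L/2}>2\delta,$$
so Lemma 2.1 gives $\mathbb P(T\ge5\epsilon)\le2\delta$. Hence, with probability at least $1-(2K+1)\delta$,
$$S:=\sum_iY_i\ge(1-\epsilon)^2-5K\epsilon .$$
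This proves the lower bound in (ii).

Since $\mu_i\le(1+\epsilon)^2$, we have $0\le Y_i\le3$, and thus $\mathbb V(S)\le3\mathbb ES$. Also $\mathbb P(S\le3)\ge1/2$. If $\mathbb ES>3$, Chebyshev's inequality gives $(\mathbb ES-3)^2\le6\mathbb ES$. In all cases $\mathbb ES\le12$ and $\mathbb ES^2\le180$.

For (iii), note that $\mu_i>0$ implies $\mathbb P(Q_i>0)\ge1/2$. Moreover $Y_i\le\mu_i+Z_i$, and $Z_i>0$ implies $Q_i>0$. The Cauchy–Schwarz inequality and (3) give $\sum_i\mathbb EZ_i\le\sqrt{8s_j/m}$, and (ii) completes the proof. ∎

The next lemma says that the mass of any large set of columns is spread over many rows. It uses no independence.

**Lemma 2.4** (Many columns). *Let $\mathfrak H$ be an $(\epsilon,\delta)$-JLT with $\delta\le c_\gamma$, whose rows are partitioned into groups of size at most $b$. Let $J$ be a fixed set of $k\ge16m/\gamma^2$ columns, and put $\bar Q=(k^{-1}\sum_{j\in J}Q_{ij})_{i\le B}$. There is an event $\mathscr E$ with $\mathbb P(\mathscr E)\ge1-2\delta^\gamma$ on which:*

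*(i) $\|\bar Q\|_2^2\le25/d$.*

*(ii) $\bar Q=u+w$ for nonnegative random vectors with $\|u\|_2^2\le(1+7\gamma)/d$ and $\|w\|_1\le C_\gamma\epsilon$.*

*Proof.* Let $\mathfrak H_J$ be the submatrix with columns $J$, and let $g\in\mathbb R^k$ be an independent standard Gaussian vector. The usual chi-square bound gives
$$\mathbb P\big(\big|\|g\|_2^2/k-1\big|>\gamma\epsilon\big)\le2e^{-k\gamma^2\epsilon^2/8}\le\delta .$$
By (1), $W=\|\mathfrak H_Jg\|_2^2/k$ therefore lies, with probability at least $1-2\delta$, in a fixed interval $I$ of length $\ell=4(1+\gamma)\epsilon$. Define
$$\mathscr E=\{\mathbb P(W\notin I\mid\mathfrak H)\le\delta^{1-\gamma}\}.$$
Markov's inequality gives the stated bound on $\mathbb P(\mathscr E)$.

Fix a realization of $\mathfrak H$ in $\mathscr E$, and let $\lambda_r\ge0$ be the eigenvalues of $\Sigma=\mathfrak H_J\mathfrak H_J^\top/k$. Then $W$ has the law of $\sum_r\lambda_rg_r^2$, where $g_0,g_1,\dots$ denote independent standard Gaussian variables.

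*Step 1: (A rough bound).* Let $W'$ be an independent copy of $W$. By rotation invariance, $W-W'$ has the law of $2g_0(\sum_r\lambda_r^2g_r^2)^{1/2}$. By the Paley–Zygmund inequality, $\sum_r\lambda_r^2g_r^2\ge\|\Sigma\|_F^2/4$ with probability at least $3/16$. For small $\delta$ it follows that
$$\mathbb P\big(|W-W'|\ge\sqrt L\,\|\Sigma\|_F\big)\ge\tfrac3{16}\mathbb P(g_0^2\ge L)\ge c\sqrt{\delta/L}>2\delta^{1-\gamma}.$$
Thus $\sqrt L\|\Sigma\|_F\le\ell\le5\epsilon$, that is, $\|\Sigma\|_F^2\le25/m$.

*Step 2: (The sharp constant).* Choose $M=M_\gamma$ with $\mathbb V(\min\{g_0^2,M\})\ge2(1-\gamma)$, and put $\theta=\tau/M$. Apply Lemma 2.2, with failure probability $\delta^{1-\gamma}$, to the variables $\lambda_rg_r^2$. Take $f_r(q)=\min\{q_+,M\lambda_r\}$ if $\lambda_r\le\theta$, and $f_r=0$ otherwise. This yields
$$\sum_{\lambda_r\le\theta}\lambda_r^2\le\frac{(1+\gamma)^3}{(1-\gamma)^2m}\le\frac{1+7\gamma}m .$$
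By Step 1, $\sum_{\lambda_r>\theta}\lambda_r\le25/(m\theta)=C_\gamma\epsilon$.

*Step 3: (Passing to groups).* For a positive semidefinite matrix $A$, let $D(A)=(\sum_{r\in G_i}A_{rr})_{i\le B}$. Then $\|D(A)\|_2^2\le b\|A\|_F^2$ and $\|D(A)\|_1=\operatorname{tr}A$. Since $\bar Q=D(\Sigma)$, Step 1 gives (i). For (ii), apply $D$ to the two spectral parts of $\Sigma$ in Step 2. ∎

The last lemma is needed only for the term $L/\epsilon$ in Theorem 2.2(ii).

**Lemma 2.5** (One row). *Let $\mathfrak H$ be an $(\epsilon,\delta)$-JLT with independent rows and $\epsilon,\delta\le c$, and take $b=1$. For every row $i$ and every set $J$ of columns,*
$$\sum_{j\in J}\mu_{ij}\le16+64\epsilon|J|/L.$$

*Proof.* Let $k=|J|\ge 1$, and let $\mathfrak H'$ be an independent copy of $\mathfrak H$. Let $R,R'\in\mathbb R^k$ be their $i$th rows restricted to $J$, and put $A=RR^\top-R'R'^\top$.

Replacing row $i$ of $\mathfrak H$ by that of $\mathfrak H'$ preserves the law of $\mathfrak H$. Hence, for fixed $x$, we have $|x^\top Ax|\le4\epsilon\|x\|_2^2$ with probability at least $1-2\delta$. An independent standard Gaussian vector $g\in\mathbb R^k$ satisfies $\|g\|_2^2\le2k+4L$ with probability at least $1-\delta$, because $\mathbb Ee^{\|g\|_2^2/4}=2^{k/2}$. By Markov's inequality, with probability at least $7/8$ the matrix $A$ satisfies
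$$\mathbb P\big(|g^\top Ag|>4\epsilon(2k+4L)\mid A\big)\le24\delta .$$
On the other hand, $A$ has rank at most two. Diagonalizing it shows, for small $\delta$, that
$$\mathbb P\big(|g^\top Ag|\ge(L-1)\|A\|\mid A\big)\ge\mathbb P(g_0^2\ge L)\,\mathbb P(g_0^2\le1)>24\delta .$$
For $L\ge2$ and $\epsilon\le1/32$, we conclude that $\|A\|\le16\epsilon k/L+1$ with probability at least $7/8$.

Now apply (1) to $\mathfrak H'$ and the independent vector $R$. With probability at least $1-\delta$ we get $\langle R',R\rangle^2\le3\|R\|_2^2$, and then evaluating $R^\top AR$ gives $\|A\|\ge\|R\|_2^2-3$. Thus the event $\mathscr F=\{\|R\|_2^2\le4+16\epsilon k/L\}$ has probability at least $3/4$. Consequently $\mathbb E[\mathfrak H_{ij}^2\mathbf 1_{\mathscr F}]\ge\mu_{ij}/4$, and summing over $j\in J$ proves the lemma. ∎

#### Proof of Theorem 2.1

Let $\gamma$ be a small absolute multiple of $\eta^3$. We then choose $c_\eta\le\gamma$ small enough, and $C_\eta$ large enough, in terms of $\gamma$. Write $v_j=(\mathbb EY_{ij})_{i\le B}$. By Lemma 2.3, $1-\gamma\le\|v_j\|_1\le12$.

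*Step 1: (Most columns resemble many others).* Put $h=\gamma^2/(24d)$, and sort the columns into cells according to the integer vector $(\lfloor v_{ij}/h\rfloor)_{i\le B}$. For $j,l$ in the same cell,
$$\|v_j-v_l\|_2^2\le h\|v_j-v_l\|_1\le\gamma^2/d.\tag{4}$$
With $K=\lceil12/h\rceil$, there are at most $\binom{B+K}K$ cells. Since $B\le3n/b$,
$$\ln\binom{B+K}K\le K\ln\big(e(1+B/K)\big)\le C\gamma^{-2}d\ln(en/m).$$
Call a cell *full* if it has at least $16m/\gamma^2$ columns. We have $d\ge\epsilon m\ge\sqrt m$, so $\ln m\le Cd$. By (2), all but at most $\gamma N$ columns lie in full cells. If the columns are identically distributed, there is a single cell, and it is full when $N\ge C_\eta m$.

*Step 2: (The squared means).* Fix a column $j$ in a full cell $J$. Let $\bar Y$ be the average of the vectors $(Y_{il})_{i\le B}$ over $l\in J$, and let $\bar v=\mathbb E\bar Y$. Since $\bar Y\le\bar Q$, Lemma 2.4 gives $v_j\le u'+w'$, where
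$$u'=\mathbb E[u\mathbf 1_{\mathscr E}]+|v_j-\bar v|,\qquad w'=\mathbb E[w\mathbf 1_{\mathscr E}]+\mathbb E[\bar Y\mathbf 1_{\mathscr E^c}].$$
By (4), Lemma 2.3(ii) and the Cauchy–Schwarz inequality,
$$\|u'\|_2\le\frac{1+5\gamma}{\sqrt d},\qquad\|w'\|_1\le C_\gamma\epsilon+\sqrt{360\,\delta^\gamma}\le\gamma^2 .$$
Let $A_j=\{i:w'_i\le\gamma v_{ij}\}$. Then $\sum_{i\notin A_j}v_{ij}\le\gamma$. On $A_j$ we have $v_{ij}\le u_i'/(1-\gamma)$, whence
$$\sum_{i\in A_j}v_{ij}^2\le(1+O(\gamma))\frac bm.\tag{5}$$

*Step 3: (Counting nonzero elements).* Let $A_j'=\{i\in A_j:\mu_{ij}\le\tau\}$. If $\mu_{ij}>\tau$, then $v_{ij}\ge\mu_{ij}/2>\tau/2$. Hence (5) gives
$$\sum_{i\in A_j\setminus A_j'}v_{ij}\le\frac{Cb}{m\tau}=\frac{Cb\epsilon}{a_\gamma}\le\gamma .$$
Together with Lemma 2.3(i) and (5), this shows that
$$\sum_{i\in A_j'}\mathbb EY_{ij}\ge1-3\gamma,\qquad\sum_{i\in A_j'}\mathbb EY_{ij}^2\le(1+O(\gamma))\frac{2+b}m=\frac{1+O(\gamma)}{s_*}.\tag{6}$$
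Put $s_j'=\sum_{i\in A_j'}\mathbb P(Y_{ij}>0)\le s_j$. The Cauchy–Schwarz inequality and (6) give $s_j'\ge(1-O(\gamma))s_*$. Summing over the columns in full cells proves (i).

*Step 4: (Near equality).* Expanding the square and using (6), we get
$$\sum_{i\in A_j'}\mathbb E\big[(s_*Y_{ij}-1)^2\mathbf 1_{Y_{ij}>0}\big]\le s_j'-s_*+O(\gamma)s_* .$$
Under the hypothesis of (ii), the sum of the right side over the columns in full cells is $O(\gamma)s_*N$. Let $P$ be the number of pairs $(i,j)$ with $|s_*Y_{ij}-1|\le\eta$. Markov's inequality and Step 3 give
$$\mathbb EP\ge(1-O(\gamma/\eta^2))s_*N.$$
For each such pair $0<Y_{ij}\le2/s_*<\tau$, because $s_*\tau\ge a_\gamma/(3b\epsilon)$. Thus $Y_{ij}=Q_{ij}$.

Let $T$ be the total number of nonzero entries. At least $2P-T$ of these $P$ pairs contain exactly one nonzero entry, and that entry satisfies $|s_*\mathfrak H_{rj}^2-1|\le\eta$. At most $2(T-P)$ nonzero entries remain, and
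$$2\,\mathbb E(T-P)=O(\gamma/\eta^2)s_*N\le\eta s_*N.\qquad∎$$

#### Proof of Theorem 2.2

Take $\gamma=1/10$ and put $\sigma=4s(\mathfrak H)$. In part (ii), take $b=1$. If $\sigma\ge d/6400$, both assertions hold, since $\Phi_b\le d$ and $L/\epsilon\le m$. So assume $\sigma<d/6400$.

Call column $j$ *light* if $s_j\le\sigma/2$. At least $N/2$ columns are light. By Lemma 2.3(iii), each of them satisfies
$$|\operatorname{supp}\mu_j|\le\sigma,\qquad\|\mu_j\|_1\ge1/2.\tag{7}$$

*Part (i).* Let $|J|\ge1600m$. The event $\mathscr E$ of Lemma 2.4 has probability at least $3/4$, so $\mathbb E[Q_{ij}\mathbf 1_{\mathscr E}]\ge\mu_{ij}/4$. Lemma 2.4(i) and Jensen's inequality give
$$\Big\|\frac1{|J|}\sum_{j\in J}\mu_j\Big\|_2^2\le\frac{400}d.\tag{8}$$

For each light column there is an integer $r\in[1,\sigma]$ such that $r$ coordinates of $\mu_j$ are at least $1/(4\sqrt{r\sigma})$. Otherwise, summing the coordinates in decreasing order would contradict (7), since $\sum_{r\le\sigma}r^{-1/2}\le2\sqrt\sigma$. One value of $r$ serves at least $N/(2\sigma)$ columns. Mark $r$ such coordinates in each of these columns.

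Put $t=\lfloor6400r\sigma/d\rfloor+1\le r$ and $B'=3n/b\ge\max\{B,\sigma\}$. By double counting, some set of $t$ coordinates is marked in all columns of a set $J$ with
$$|J|\ge\frac N{2\sigma}\binom rt\Big/\binom Bt\ge\frac N{2\sigma}\Big(\frac r{eB'}\Big)^t .$$
For this $J$, the left side of (8) is at least $t/(16r\sigma)>400/d$. Hence $|J|<1600m$. The function $r\ln(eB'/r)$ increases on $(0,B']$, so
$$\ln N\le\ln(3200e\,\sigma mB')+\frac{6400\sigma^2}d\ln\frac{eB'}\sigma .$$
The first term is at most $\ln(5n^3)\le\frac12\ln N$. With $z=B'/\sigma\ge1$, we obtain
$$\sigma^2\ln(ez)\ge c\,d\ln N.\tag{9}$$
Since $\ln(ez)\le z$, inequality (9) implies $z\le CB'^2/(d\ln N)\le Cn^2/(bm\ln N)$. Substituting this bound into the logarithm in (9) proves (i).

*Part (ii).* Let $J_i=\{j:\mu_{ij}\ge128\epsilon/L\}$. Then $64\epsilon|J_i|/L\le\frac12\sum_{j\in J_i}\mu_{ij}$, so Lemma 2.5 gives $\sum_{j\in J_i}\mu_{ij}\le32$. Let $N'\ge128n$ be the number of light columns. Summing (7) over them gives
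$$\frac{N'}2\le32n+N'\sigma\,\frac{128\epsilon}L,$$
and hence $\sigma\ge L/(512\epsilon)$.

If $N\ge n^8$, part (i) supplies the term $\Phi_1$. If $N<n^8$, then $n^2/(m\ln N)\ge n/(8\ln n)\ge\sqrt n$, since $n\ge m$ is large. In that case $\Phi_1\le4\sqrt m\le4L/\epsilon$, and the bound just proved suffices. ∎

## 3 Matching constructions: large and small input dimensions

### 3.1 Thinned block matrices

**Definition 3.1** (Thinned block matrix). Form $B=\lfloor n/b\rfloor$ disjoint groups of $b$ rows. Fix $p\in(0,1]$ and sets $S_1,\dots,S_N\subseteq\{1,\dots,B\}$ of a common size $\nu$, and put $s=p\nu$. Independently for each $j$ and each $i\in S_j$, with probability $p$, place $\pm s^{-1/2}$ in column $j$, with a uniform sign and in a uniform row of group $i$. All other entries are zero.

This matrix is $b$-local and has sparsity $s$. For $b=1$ its entries are independent.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $b\epsilon\le c_\eta$, $\delta\le c_\eta$, $n\ge(1+\eta)m$ and $N\ge2$. Each of the following bounds is achieved by an $n\times N$ thinned block matrix that is an $(\epsilon,\delta)$-JLT:*

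*(i) $\displaystyle s\le(1+\eta)\frac m{b+2}$;*

*(ii) $\displaystyle s\le C_\eta\left(\frac L\epsilon+\sqrt{\frac{m\ln N}{b\ln(en/m)}}\right)$.*

For $b=1$, part (i) is Achlioptas's construction [1], and part (ii) is essentially the code-based construction of [12]. Part (ii) gives $s=o(m/b)$ when $\eta$ is fixed, $b\epsilon\to0$ and $\ln N=o((m/b)\ln(en/m))$. Thus the order of (2) cannot be lowered.

**Proposition 3.1.** *Let $\eta\in(0,1)$ and $m'=(1+\eta/2)m$. A thinned block matrix is an $(\epsilon,\delta)$-JLT if $\epsilon,\delta\le c_\eta$, $s\ge C_\eta L/\epsilon$ and*
$$\frac{1-p}s\le\frac2{m'},\qquad|S_j\cap S_l|\le\frac{b\nu^2}{m'}\quad\text{for all }j\ne l.\tag{10}$$

*Proof.* Let $\xi_{ij}$, $\zeta_{ij}$ and $\pi_{ij}$ be the Bernoulli variable, the sign and the row in Definition 3.1. For a unit vector $x$, we have $s(\|\mathfrak Hx\|_2^2-1)=\sum_iX_i$. Here the variables $X_i=X_i'+X_i''$ are independent and centered, with
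$$X_i'=\sum_jx_j^2(\xi_{ij}-p),\qquad X_i''=\sum_{j\ne l}x_jx_l\,\xi_{ij}\xi_{il}\,\zeta_{ij}\zeta_{il}\,\mathbf 1_{\pi_{ij}=\pi_{il}},$$
and both sums run over the columns whose sets contain $i$. The two parts are uncorrelated, so (10) gives
$$\sum_i\mathbb EX_i^2=s(1-p)\sum_jx_j^4+\frac{2p^2}b\sum_{j\ne l}|S_j\cap S_l|\,x_j^2x_l^2\le\frac{2s^2}{m'}.\tag{11}$$

Let $\mathbb E_\zeta$ denote expectation over the signs alone. We have $|X_i'|\le1$ and $\mathbb E_\zeta(X_i'')^2\le2$. A polynomial $f$ of degree two in independent signs satisfies $\|f\|_{L^k}\le(k-1)\|f\|_{L^2}$ for $k\ge2$ [17, Theorem 9.21]. Hence $\mathbb E_\zeta|X_i''|^k\le(\sqrt2k)^k\,\mathbb E_\zeta(X_i'')^2$, and
$$\mathbb E|X_i|^k\le(3k)^k\,\mathbb EX_i^2\le9^kk!\,\mathbb EX_i^2\qquad(k\ge3).$$
Expanding the exponential gives, for $|\lambda|\le1/18$,
$$\mathbb Ee^{\lambda X_i}\le\exp\Big(\frac{\lambda^2}2(1+C|\lambda|)\,\mathbb EX_i^2\Big).$$

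Put $y=2\epsilon-\epsilon^2$ and $\lambda=ym'/(2s)\le2/C_\eta$. By (11) and Markov's inequality,
$$\mathbb P\big(\big|\|\mathfrak Hx\|_2^2-1\big|>y\big)\le2\exp\Big(-\frac{y^2m'}4(1-C\lambda)\Big)\le2\delta^{1+\eta/4}\le\delta,$$
provided $C_\eta$ is large and $c_\eta$ is small. Since $[1-y,1+y]\subseteq[(1-\epsilon)^2,(1+\epsilon)^2]$, this proves (1). ∎

#### Proof of Theorem 3.1

For small $c_\eta$ we have $b\le\eta m/10$.

*Part (i).* Take $\nu=\lceil m'/b\rceil$, all $S_j=\{1,\dots,\nu\}$, and $p=b/(b+2)$. This is possible because $b\nu\le(1+\eta)m\le n$. The choice of $p$ gives $(1-p)/s=2/(b\nu)$, so both conditions in (10) reduce to $b\nu\ge m'$. Moreover,
$$\frac1{3b\epsilon}\cdot\frac L\epsilon\le s=\frac{b\nu}{b+2}\le(1+\eta)\frac m{b+2}.$$
Since $b\epsilon$ is small, Proposition 3.1 applies.

*Part (ii).* Let $K$ be a large constant depending on $\eta$, and let $\nu$ be $K$ times the bracket in (ii), rounded up. If $\nu\ge m/b$, part (i) already gives $s\le2\nu$. Otherwise $\nu\le B$, and we take $p=1$.

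Put $t=b\nu^2/m'$ and $\kappa=bB/m'$, so that $\kappa\ge\max\{1+\eta/5,\ n/(2m)\}$. The size of the intersection of a uniform $\nu$-subset with a fixed one is hypergeometric, with mean $\nu^2/B=t/\kappa$. By the Chernoff bound for sampling without replacement [7], it exceeds $t$ with probability at most
$$\exp\big(-t(\ln\kappa-1+1/\kappa)\big)\le\exp\big(-c_\eta'\,t\ln(en/m)\big)\le1/N,$$
where $c'_\eta>0$ depends only on $\eta$ and $K$ is large enough. We can therefore choose $S_1,\dots,S_N$ successively with all pairwise intersections at most $t$. Proposition 3.1 applies with $s=\nu$. ∎

### 3.2 The optimal sparsity with independent entries

**Corollary 3.1.** *Let $\epsilon,\delta\le c$, $n\ge2m$ and $N\ge256n$. Let $s_{\rm ind}$ be the infimum of the sparsities of $n\times N$ $(\epsilon,\delta)$-JLTs with independent entries, and put*
$$U=\frac L\epsilon+\min\Big\{m,\sqrt{\frac{m\ln N}{\ln(en/m)}}\Big\}.$$
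*Then*
$$c\,U\Big(1+\frac{\ln(1/\epsilon)}{\ln(en/m)}\Big)^{-1/2}\le s_{\rm ind}\le C\,U.$$
*If in addition $n\ge m/\epsilon$, $N\le1/\delta$ or $N\ge e^m$, then $cU\le s_{\rm ind}\le CU$. The same bounds hold for independent rows.*

*Proof.* The upper bound is Theorem 3.1 with $b=1$ and $\eta=1/2$. For the lower bound we use Theorem 2.2(ii).

If $\ln N\le L$, then $U\le2L/\epsilon$, so $s_{\rm ind}\ge cU$. Otherwise $n^2/(m\ln N)\le(n/m)^2\epsilon^{-2}$, and the logarithm in the denominator of $\Phi_1$ is $O(\ln(en/m)+\ln(1/\epsilon))$. This gives the general bound and the case $n\ge m/\epsilon$. If $\ln N\ge m$, then $n^2/(m\ln N)\le(n/m)^2$, and that logarithm is $O(\ln(en/m))$. ∎

## 4 Conclusion

In exponentially large input dimension, the loss of sparsity in [5] is a consequence of independence. As $\epsilon,\delta\to0$, no choice of independent rows improves asymptotically on the hashing-like matrix of density $1/3$. Allowing dependence within groups of $b=o(1/\epsilon)$ rows replaces the factor 3 by $b+2$, and by no more. In smaller input dimension, fixed patterns of independent signs are sparser, and are optimal up to a constant factor in the ranges listed in Corollary 3.1.

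Two questions remain. For $n=\Theta(m)$ and $L\ll\ln N\ll m$, our bounds for independent entries differ by a factor of up to $O(\sqrt{\ln(1/\epsilon)})$. This gap lies between the greedy construction of sets with small intersections and the counting bound on such families. We also do not determine the leading constant when $b$ has order $1/\epsilon$.
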